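\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gr}{\mathrm{Gr}}

\begin{document}

\title[An entropy threshold for consensus]{An Exact Entropy Threshold for Consensus of Invertible Nonlinear Agents with Smooth Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies identical discrete-time nonlinear agents coupled through $q$ scalar signals. Each agent is a $C^2$ system that is invertible and stabilizable along a compact attractor. The protocols are $C^1$, common to all agents, and inactive in the absence of a coupling signal. They may be dynamic and time-varying, and may use the agent's own state. It is shown that a single protocol can achieve local exponential consensus, uniformly over the attractor, on all directed topologies with non-one eigenvalues in the disk of radius $\delta$ if and only if $\delta e^{\kappa}<1$. Here $\kappa$ is the maximum over ergodic measures of $\max\{\chi_1,h/q\}$, where $\chi_1$ is the top Lyapunov exponent and $h$ is the sum of the positive ones. Exact thresholds are also obtained for undirected topologies and for transverse stability along typical orbits. Under a nondegeneracy condition on periodic orbits, a time-invariant observer-type protocol attains the directed thresholds for almost every output map. Its design rests on an exact solvability criterion for a state-dependent modified Riccati equation. Finally, for fully actuated agents with a global attractor, a time-varying protocol achieves global consensus up to the uniform threshold.
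\end{abstract}

\maketitle

\section{Introduction}

Unstable discrete-time agents are hard to synchronize, because their disagreement keeps growing while the network averages it. For linear agents this competition has been studied in detail. In \cite{LDC}, Li, Duan and Chen introduce the discrete-time consensus region. From a modified algebraic Riccati equation (MARE) \cite{Sin}, they design an observer-type protocol whose region contains a disk of radius $\delta$. In the rank-one case the design requires
\begin{equation}\label{lin}
\delta\prod_i|\lambda_i^u(A)|<1,
\end{equation}
where $\lambda_i^u(A)$ are the unstable eigenvalues of an agent. In \cite{YX}, a condition of this form is proved necessary and sufficient for single-input agents with static gains on undirected graphs. Dynamic filters are considered in \cite{GML}, and Riccati designs on directed graphs in \cite{HYLX}.

The agents in \cite{LDC} are linear or linearized. An unstable nonlinear agent, however, leaves the point of linearization, so that its whole attractor matters. For such agents, the master stability function of \cite{PC} tests a \emph{given} coupling. For the standard full-state coupling of maps, the test involves only the top Lyapunov exponent \cite{JJ}; see also \cite{BAJ}. Stability along typical orbits can coexist with instability along exceptional ones, which causes bubbling \cite{ABS}. Examples in \cite{Peng} show that one scalar signal can synchronize two systems with several positive exponents.

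The sum of the positive exponents is known to limit remote observation. In \cite{DV}, which is the closest nonlinear work, it appears in a necessary condition for observation over an erasure channel, derived from a Riccati-like equation along orbits. Its maximum over invariant measures gives the restoration entropy of data-rate theory \cite{MP,Kaw}, which can be computed from Riemannian metrics \cite{KMP}. These results do not determine how large a consensus region the \emph{best} coupling can give a nonlinear agent.

This paper answers that question for agents that are invertible and stabilizable along a compact attractor, and for smooth diffusive protocols that exchange $q$ scalars per step and may use the agent's own state. More precisely, local exponential consensus, uniform over the attractor, is achievable on the class of topologies $\Gamma_{\le\delta}$ of \cite{LDC} if and only if
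\begin{equation}\label{law}
\log\frac1\delta>\max_{\mu}\ \max\Big\{\chi_1(\mu),\ \frac1q\sum_{\chi_j(\mu)>0}\chi_j(\mu)\Big\},
\end{equation}
where $\chi_j(\mu)$ are the Lyapunov exponents of an ergodic measure $\mu$. For $q=1$, this is \eqref{lin} with the product replaced by the exponential of an entropy. If transverse stability is required only along $\mu$-typical orbits, the maximum over $\mu$ is dropped. For undirected topologies, $\delta$ is replaced by $\delta/(1+\sqrt{1-\delta^2})$.

Necessity holds for protocols of any order and any time dependence. Sufficiency comes from a MARE whose unknown is a function on the attractor, and whose solvability is characterized exactly. No hyperbolicity or uniform observability is assumed. If the periodic orbits are nondegenerate, then for almost every output the nonlinear form of the protocol in \cite{LDC} is already optimal on $\Gamma_{\le\delta}$. For fully actuated agents, so is a static coupling with a polynomial gain.

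Section 2 formulates the problem. The upper bound on consensus regions is proved in Section 3. Section 4 treats the state-dependent MARE. Optimal protocols are constructed in Section 5 and applied to global consensus in Section 6. Conclusions are drawn in Section 7.

\section{Notations and Preliminaries}

The superscripts $T$ and $H$ denote the transpose and the conjugate transpose, $\otimes$ the Kronecker product, and $\wedge^k$ the $k$-th exterior power. The vector of ones is $\mathbf 1$, and logarithms are natural. Let $\Gr_k$ be the compact manifold of $k$-dimensional subspaces of $\R^n$. For $V\in\Gr_k$, let $J(A,V)$ be the factor by which $A$ multiplies $k$-dimensional volume on $V$, with $J(A,\{0\})=1$. For symmetric $M$, let $\det_VM$ be the determinant of the form $M$ restricted to $V$, in an orthonormal basis. The disagreement of $x=(x_1,\dots,x_N)$ is $\Delta(x)=\max_{i,j}|x_i-x_j|$.

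A topology is identified with its row-stochastic matrix $\D=(d_{ij})$, where $d_{ii}>0$. For $0<\delta<1$, the class $\Gamma_{\le\delta}$ consists of all such matrices, of all sizes $N\ge2$, for which $1$ is a simple eigenvalue and the other eigenvalues have modulus at most $\delta$. Its symmetric members form the class $\Gamma^s_{\le\delta}$ of undirected topologies. Throughout, $(\Gamma,\rho)$ denotes either of the pairs
\[
(\Gamma_{\le\delta},\ \delta),\qquad(\Gamma^s_{\le\delta},\ \gamma),\quad\text{where }\gamma=\frac{\delta}{1+\sqrt{1-\delta^2}}.
\]
Note that $\delta=2\gamma/(1+\gamma^2)$.

\subsection{Problem Formulation}

Consider $N$ agents
\begin{equation}\label{agent}
x_i^+=f(x_i)+Bu_i,\qquad y_i=c(x_i),\qquad i=1,\dots,N,
\end{equation}
where $x_i=x_i(t)\in\R^n$, $x_i^+=x_i(t+1)$, $y_i\in\R^q$, and $f$ and $c$ are $C^2$. Write $A(x)=Df(x)$, $A^t(x)=Df^t(x)$ and $C(x)=Dc(x)$. The following is assumed of the agents throughout.

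\begin{assumption}\label{a1}
There is a nonempty bounded open set $\U$ with $f(\overline\U)\subset\U$ such that $f$ is injective and $A(x)$ is invertible near $\overline\U$. On the attractor $\X=\bigcap_{t\ge0}f^t(\overline\U)$ there is a continuous gain $K(x)$ such that, for some $T_0$, all products of $A+BK$ along $T_0$ consecutive points of an orbit have norm less than $1/2$.
\end{assumption}

The second part is stabilizability of the linearization, and is automatic if $B=I$. It is an open condition, so $K$ can be taken polynomial.

For an ergodic probability measure $\mu$ of $f$ on $\X$, let $\chi_1(\mu)\ge\dots\ge\chi_n(\mu)$ be the Lyapunov exponents. By the subadditive ergodic theorem, for $\mu$-almost every $x$,
\begin{equation}\label{king}
s_k(\mu):=\sum_{j\le k}\chi_j(\mu)=\lim_{t\to\infty}\frac1t\log\|\wedge^kA^t(x)\|=\inf_{t\ge1}\frac1t\int\log\|\wedge^kA^t\|\,d\mu .
\end{equation}
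Put $h(\mu)=\sum_j\max\{\chi_j(\mu),0\}$ and
\begin{equation}\label{kappa}
\kappa_q(\mu)=\max\Big\{\chi_1(\mu),\frac{h(\mu)}q\Big\}=\max\Big\{0,\ \max_{1\le k\le n}\frac{s_k(\mu)}{\min\{k,q\}}\Big\}.
\end{equation}
Let $\kappa_q=\max_\mu\kappa_q(\mu)$. This maximum over ergodic measures is attained, because the last expression in \eqref{king} is affine and upper semicontinuous on the invariant measures.

\begin{definition}\label{prot}
A \emph{$q$-channel protocol} is a system
\begin{equation}\label{general}
\begin{aligned}
\eta_i&=\sum_jd_{ij}\big(H_t(x_i,v_i)-H_t(x_j,v_j)\big)\in\R^q,\\
u_i&=F_t(x_i,v_i,\eta_i),\qquad v_i^+=G_t(x_i,v_i,\eta_i),\qquad v_i(0)=v_0,
\end{aligned}
\end{equation}
where $v_i$ has any finite dimension. The maps $F_t,G_t,H_t$ are $C^1$, and neither they nor $v_0$ depend on $i$ or $\D$. The protocol must be diffusive: an agent that starts near $\X$ and receives $\eta_i\equiv0$ applies $u_i\equiv0$.
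\end{definition}

With the relative output $\zeta_i=\sum_jd_{ij}(y_i-y_j)$, one example is the static coupling $u_i=L(x_i)\zeta_i$. Another is the observer-type protocol
\begin{equation}\label{obs}
\begin{aligned}
v_i^+&=f(x_i)-f(e_i)+Bu_i+L(e_i)\Big(\sum_jd_{ij}(w_i-w_j)-\zeta_i\Big),\\
u_i&=K(e_i)v_i,\qquad e_i=x_i-v_i,\qquad w_i=y_i-c(e_i),\qquad v_i(0)=0.
\end{aligned}
\end{equation}
Here $H_t=c(x_i-v_i)$. For linear agents and constant gains, \eqref{obs} is the protocol of \cite{LDC}. A protocol that uses $\zeta_i$ and a $q'$-dimensional message separately has $q+q'$ channels.

If all agents start at $x\in\X$, they all follow $f^t(x)$. The linearization of \eqref{agent} and \eqref{general} along this solution has the matrix $I\otimes\mathcal A_t+(I-\D)\otimes\mathcal H_t$, where $\mathcal A_t$ and $\mathcal H_t$ are continuous in $x$ and $\operatorname{rank}\mathcal H_t\le q$. Let $\Phi_t(x,\sigma)$ be the block of
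\begin{equation}\label{prod}
(\mathcal A_{t-1}+(1-\sigma)\mathcal H_{t-1})\cdots(\mathcal A_0+(1-\sigma)\mathcal H_0)
\end{equation}
that maps the initial agent state to the agent state at time $t$. Since the protocol is diffusive, $\Phi_t(x,1)=A^t(x)$. The master stability function is
\[
\Lambda(x,\sigma)=\limsup_{t\to\infty}\frac1t\log\|\Phi_t(x,\sigma)\|.
\]

\begin{definition}
On a topology $\D$, a protocol achieves
\begin{itemize}
\item[a)] \emph{$\mu$-consensus} if $\Lambda(x,\sigma)<0$ for $\mu$-almost every $x$ and every eigenvalue $\sigma\ne1$ of $\D$;
\item[b)] \emph{uniform consensus} if there are $\varepsilon,b>0$ and $0<r<1$ such that $\Delta(x(t))\le br^t\Delta(x(0))$ whenever all $x_i(0)$ lie within $\varepsilon$ of one point of $\X$;
\item[c)] \emph{global consensus} if b) holds and $\Delta(x(t))\to0$ for all initial states.
\end{itemize}
A property holds \emph{with respect to $\Gamma$} if it holds on every $\D\in\Gamma$. The constants may depend on $\D$.
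\end{definition}

Property a) is the criterion of \cite{PC}. It follows from b), for every $\mu$. Indeed, if $\D a=\sigma a$ with $a\ne0$ and $\sigma\ne1$, then the linearized network maps $a\otimes\xi$ to $a\otimes\Phi_t(x,\sigma)\xi$, and $\Delta(a)>0$. Differentiating the estimate in b) along the real and imaginary parts of $a\otimes\xi$ gives $\|\Phi_t(x,\sigma)\|\le2br^t$ on $\X$.

\section{Limits on Discrete-Time Consensus Regions}

The minors of $\Phi_t$ are polynomials in $\sigma$ whose values at $\sigma=1$ do not depend on the protocol. This limits the set on which they can be small. The next lemma is a form of the Bernstein--Walsh inequality \cite{Ran}. The use of subharmonicity to bound Lyapunov exponents goes back to \cite{Her}.

\begin{lemma}\label{bw}
Let $p_t$ be matrix polynomials of degree at most $mt$. Suppose that $\limsup_tt^{-1}\log\|p_t(z)\|<0$ for almost every $z$ on the unit circle. Then $\limsup_tt^{-1}\log\|p_t(z_0)\|<m\log|z_0|$ whenever $|z_0|>1$.
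\end{lemma}

\begin{proof}
The function $\log\|z^{-mt}p_t(z)\|$ is subharmonic outside the unit disk, including at infinity. If $\omega_z$ denotes harmonic measure on the circle, then
\begin{equation}\label{poisson}
\log\|p_t(z)\|\le mt\log|z|+\int\log\|p_t\|\,d\omega_z,\qquad|z|>1.
\end{equation}
For some $b>0$, the subset $E$ of the circle on which $\sup_t\|p_t\|\le b$ has positive measure. Thus $\alpha=\min_{|z|=2}\omega_z(E)>0$. Let $M_t=\max_{|z|=1}\|p_t\|$. If $M_t\ge b$, the maximum principle and \eqref{poisson} give
\[
M_t\le\max_{|z|=2}\|p_t\|\le2^{mt}b^\alpha M_t^{1-\alpha}.
\]
Hence $M_t\le b\,2^{mt/\alpha}$ in all cases, and the functions $t^{-1}\log\|p_t\|$ are uniformly bounded above on the circle. Divide \eqref{poisson} by $t$ and apply Fatou's lemma.
\end{proof}

\begin{theorem}\label{nec}
If a $q$-channel protocol achieves $\mu$-consensus with respect to $\Gamma$, then $\rho e^{\kappa_q(\mu)}<1$. If it achieves uniform consensus with respect to $\Gamma$, then $\rho e^{\kappa_q}<1$.
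\end{theorem}

\begin{proof}
Fix $k$ and let $m=\min\{k,q\}$. Since $\operatorname{rank}\mathcal H_t\le q$, the $k\times k$ minors of each factor in \eqref{prod} have degree at most $m$ in $\sigma$. Exterior powers are multiplicative, so $\wedge^k\Phi_t(x,\sigma)$ has degree at most $mt$.

Let $\Gamma=\Gamma_{\le\delta}$. Every nonreal $\sigma$ with $|\sigma|=\delta$ is an eigenvalue of a member of $\Gamma$. To see this, let $S$ be the cyclic shift on $\R^N$ and consider $\delta S+(1-\delta)\mathbf1\mathbf1^T/N$. Its entries are at least $(1-\delta)/N$, and its non-one eigenvalues are $\delta e^{2\pi\mathrm ij/N}$, $0<j<N$. Replace the conjugate pair nearest to $\sigma,\bar\sigma$ by $\sigma,\bar\sigma$, keeping the eigenvectors. The matrix stays real, its row sums are unchanged, and its entries change by $O(N^{-2})$. For large $N$ it therefore belongs to $\Gamma$.

By Fubini's theorem, there is an $x$ satisfying \eqref{king} such that $\Lambda(x,\sigma)<0$ for almost every $\sigma$ with $|\sigma|=\delta$. Apply Lemma \ref{bw} to $p_t(z)=\wedge^k\Phi_t(x,\delta z)$ at $z_0=1/\delta$. This gives $s_k(\mu)<m\log(1/\delta)$.

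Let $\Gamma=\Gamma^s_{\le\delta}$. Every $\sigma\in[-\delta,\delta]$ is an eigenvalue of the two-node topology with diagonal entries $(1+\sigma)/2$. Choose $x$ by Fubini's theorem as before, and put
\[
p_t(z)=z^{mt}\wedge^k\Phi_t\big(x,\delta(z+z^{-1})/2\big).
\]
This polynomial has degree at most $2mt$, and $p_t(1/\gamma)=\gamma^{-mt}\wedge^kA^t(x)$. Lemma \ref{bw} gives $s_k(\mu)<m\log(1/\gamma)$.

In both cases, \eqref{kappa} yields $\kappa_q(\mu)<\log(1/\rho)$. The second assertion follows by choosing a measure that attains $\kappa_q$.
\end{proof}

\section{A State-Dependent Modified Riccati Equation}

In this section, $f$ is any homeomorphism of a compact metric space $\X$. The matrices $A(x)\in\R^{n\times n}$ and $C(x)\in\R^{q\times n}$ are continuous, $A(x)$ is invertible, and $0<\rho<1$. Define
\[
\mathcal R_x(P)=A\tilde PA^T,\qquad\tilde P=P-(1-\rho^2)PC^T(CPC^T+I)^{-1}CP,
\]
with $A$ and $C$ evaluated at $x$. The state-dependent MARE is
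\begin{equation}\label{mare}
P(f(x))=\mathcal R_x(P(x))+I,\qquad x\in\X.
\end{equation}
With $Z=CP^{1/2}$, one has
\begin{equation}\label{M}
\tilde P=P^{1/2}MP^{1/2},\qquad M=\rho^2I+(1-\rho^2)(I+Z^TZ)^{-1},\qquad\rho^2I\le M\le I.
\end{equation}

Subspaces are transported by $\hat f(x,V)=(f(x),A(x)V)$. Put
\[
\varphi(x,V)=\log J(A(x),V)+\dim(C(x)V)\log\rho .
\]
This function is bounded and upper semicontinuous on each $\X\times\Gr_k$. An \emph{invariant subbundle} over an ergodic measure $\mu$ is a measurable family of subspaces with $A(x)V(x)=V(f(x))$ almost everywhere. Its dimension is almost everywhere constant.

Let $P\ge I$ have eigenvalues $p_1\ge\dots\ge p_n$. Set $p_{n+1}=1$ and
\[
\ell_0(P)=0,\qquad\ell_k(P)=\log(p_1\cdots p_k),\qquad g_k(P)=\log(p_k/p_{k+1}).
\]
By \eqref{M}, a Riccati step $P\mapsto\mathcal R_x(P)+I$ changes each $\log p_j$ by at most a constant $a$, independent of $x$ and of $P\ge I$. The following lemma describes one step when the gap $g_k$ is large.

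\begin{lemma}\label{gap}
Let $1\le k\le n$, $x_m\to x$, $P_m\ge I$ and $g_k(P_m)\to\infty$. Suppose that the span $V_m$ of the top $k$ eigenvectors of $P_m$ tends to $V$. Put $P_m^+=\mathcal R_{x_m}(P_m)+I$. Then $g_k(P_m^+)\to\infty$, the span of the top $k$ eigenvectors of $P_m^+$ tends to $A(x)V$, and
\[
\limsup_m\big(\ell_k(P_m^+)-\ell_k(P_m)\big)\le2\varphi(x,V).
\]
\end{lemma}

\begin{proof}
The first claim holds because $g_k$ changes by at most $2a$. For the others it suffices to treat subsequences along which the matrices $M_m$ of \eqref{M} converge, say to $M$. Let $\omega$ be a unit $k$-vector representing $V$, and let $\omega'=\wedge^kA(x)\omega$. The gap gives $e^{-\ell_k(P_m)/2}\wedge^kP_m^{1/2}\to\omega\omega^T$. Therefore
\[
e^{-\ell_k(P_m)}\wedge^k\mathcal R_{x_m}(P_m)\to({\det}_VM)\,\omega'\omega'^T.
\]
The limit is nonzero and has rank one, which proves the second claim. Adding $I$ preserves the eigenvectors and changes $\ell_k$ by $o(1)$, since the $k$-th eigenvalue tends to infinity. Hence
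\[
\ell_k(P_m^+)-\ell_k(P_m)\to2\log J(A(x),V)+\log{\det}_VM.
\]

It remains to show that $\det_VM\le\rho^{2d}$, where $d$ is the dimension of $Y=C(x)V$. For nonzero $y\in Y$, the projection of $C(x)^Ty$ onto $V$ is nonzero. Consider $z_m=Z_m^Ty=P_m^{1/2}C(x_m)^Ty$. Uniformly over unit vectors $y\in Y$, its component in $V_m$ has norm at least a positive constant times $p_k^{1/2}$ for large $m$, and its orthogonal component is $O(p_{k+1}^{1/2})$. In particular $|z_m|\to\infty$, whereas
\[
z_m^T(I+Z_m^TZ_m)^{-1}z_m\le|y|^2=1.
\]
Thus a subsequence of the spaces $Z_m^TY$ converges to a $d$-dimensional subspace of $V$ on which $z^TMz=\rho^2|z|^2$. Since $\rho^2I\le M\le I$, the form $M$ on $V$ has $d$ eigenvalues equal to $\rho^2$, and the others are at most $1$.
\end{proof}

\begin{theorem}\label{ric}
The following statements are equivalent.
\begin{itemize}
\item[a)] Equation \eqref{mare} has a continuous positive-definite solution.
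\item[b)] $\int\varphi\,d\nu<0$ for every $\hat f$-invariant probability measure $\nu$ on $\X\times\Gr_k$ and every $1\le k\le n$.
\item[c)] $\int\varphi(x,V(x))\,d\mu<0$ for every ergodic $\mu$ and every nonzero invariant subbundle $V$ over $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
a)$\Rightarrow$b). By compactness, $A\tilde PA^T\le r^2P(f(x))$ for some $0<r<1$. Equivalently,
\[
A^TP(f(x))^{-1}A\le r^2\tilde P^{-1}.
\]
Moreover, $P^{-1}\le\tilde P^{-1}\le\rho^{-2}P^{-1}$, and $\tilde P^{-1}v=P^{-1}v$ for $v\in\ker C$. Hence $\det_V\tilde P^{-1}\le\rho^{-2\dim CV}\det_VP^{-1}$. With $\theta(x,V)=\frac12\log\det_VP(x)^{-1}$, it follows that
\[
\varphi\le\theta-\theta\circ\hat f+k\log r.
\]
Integration gives b).

b)$\Rightarrow$a). First, there is a $T$ such that
\[
\sum_{t<T}\varphi\circ\hat f^t\le-1\quad\text{on }\X\times\Gr_k,\qquad 1\le k\le n.
\]
Otherwise there are violating orbit segments of every length. A weak limit of their empirical measures, for a fixed $k$, is invariant. By upper semicontinuity it satisfies $\int\varphi\,d\nu\ge0$, contrary to b).

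Next, there is an $R>0$ with the following property. If $P'$ is obtained from $P\ge I$ by $T$ Riccati steps along an orbit, then for $1\le k\le n$,
\begin{equation}\label{drift}
g_k(P)\ge R\quad\Longrightarrow\quad\ell_k(P')\le\ell_k(P)-1.
\end{equation}
If not, take counterexamples with $k$ fixed and $g_k\to\infty$, whose base points and top eigenspaces converge. Applying Lemma \ref{gap} $T$ times gives $\limsup(\ell_k(P')-\ell_k(P))\le-2$, a contradiction.

Now let $R'=R+2aT$ and define
\[
W(P)=\max_{0\le k\le n}\Big(\ell_k(P)-R'\sum_{j=1}^k(n+1-j)\Big).
\]
Suppose that the maximum for $P'$ is attained at some $k\ge1$. Comparison with the neighboring indices gives
\[
\log p_k'\ge R'(n+1-k),\qquad\log p_{k+1}'\le R'(n-k),
\]
the latter being trivial for $k=n$. Thus $g_k(P')\ge R'$, so $g_k(P)\ge R$, and \eqref{drift} gives $W(P')\le W(P)-1$. In every case, therefore,
\[
W(P')\le\max\{0,W(P)-1\}.
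\]
Since $W(I)=0$, the continuous functions defined by
\[
P_0=I,\qquad P_{t+1}(f(x))=\mathcal R_x(P_t(x))+I
\]
satisfy $W(P_{jT}(x))=0$ for all $j$ and $x$. Hence $I\le P_t(x)\le\beta I$ for a constant $\beta$.

Finally, as in \cite{Sin},
\[
\mathcal R_x(P)=\rho^2APA^T+(1-\rho^2)\min_L\big[(A+LC)P(A+LC)^T+LL^T\big].
\]
So $\mathcal R_x$ is monotone, and $\mathcal R_x(sP)\ge s\mathcal R_x(P)$ for $0\le s\le1$. Consequently $P_t$ increases pointwise to a solution $P\le\beta I$ of \eqref{mare}. If $P_t\ge sP$ on $\X$, then
\[
P_{t+1}\ge sP+(1-s)I\ge\big(s+(1-s)/\beta\big)P.
\]
The convergence is therefore uniform, and $P$ is continuous.

b)$\Rightarrow$c). Apply b) to the image of $\mu$ under $x\mapsto(x,V(x))$.

c)$\Rightarrow$b). Suppose that b) fails. By ergodic decomposition it fails for an ergodic measure, whose projection $\mu$ to $\X$ is ergodic. Consider the compact set of $\hat f$-invariant probability measures on $\X\times\bigsqcup_{k=0}^n\Gr_k$ that project to $\mu$. On this set, $\int\varphi\,d\nu$ attains a maximum $\varphi_*\ge0$. Among the maximizers choose $\nu$ with $\int\dim V\,d\nu$ largest. This mean dimension is positive: if $\varphi_*=0$, the original measure is a maximizer, and otherwise $\varphi(x,\{0\})=0<\varphi_*$.

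Let $\nu_x$ be the conditional measures of $\nu$. Since $f$ is invertible, $A(x)$ carries $\nu_x$ to $\nu_{f(x)}$. Draw $x$ from $\mu$, and then $V$ and $V'$ independently from $\nu_x$. The law of $(x,V,V')$ is invariant, and hence so are the laws of $(x,V+V')$ and $(x,V\cap V')$. One has
\[
\dim C(V+V')+\dim C(V\cap V')\le\dim CV+\dim CV'.
\]
Let $\omega_0$, $\omega_0\wedge\omega_1$ and $\omega_0\wedge\omega_2$ represent $V\cap V'$, $V$ and $V'$. The positive number
\[
s(V,V')=\frac{|\omega_0\wedge\omega_1\wedge\omega_2|\,|\omega_0|}{|\omega_0\wedge\omega_1|\,|\omega_0\wedge\omega_2|}
\]
does not depend on the representatives, and
\[
\log\frac{J(A,V+V')\,J(A,V\cap V')}{J(A,V)\,J(A,V')}=\log s(AV,AV')-\log s(V,V').
\]
The left side is bounded. By the right side, its Birkhoff averages tend to zero in probability, so its mean is zero. It follows that
\[
\mathbb E\,\varphi(x,V+V')+\mathbb E\,\varphi(x,V\cap V')\ge2\varphi_* .
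\]
Each term is at most $\varphi_*$, so the law of $(x,V+V')$ is a maximizer. By the choice of $\nu$, one has $V+V'=V=V'$ almost surely. Thus $\nu_x$ is a point mass at some $V(x)$. This is a nonzero invariant subbundle with $\int\varphi(x,V(x))\,d\mu\ge0$, contrary to c).
\end{proof}

\begin{remark}
The determinant argument for a)$\Rightarrow$b) is related to that of \cite{DV}. The choice of $T$ is the usual semi-uniform ergodic argument \cite{SS}. The function $W$ is modeled on the height functions of \cite{EMM}, and the last step on the uniqueness of the maximal destabilizing subbundle \cite{HN}. If $\X$ is a point, $q=1$ and $(A,C)$ is detectable, condition c) reduces to \eqref{lin}.
\end{remark}

The next statement is the computation of \cite[Section 5]{LDC}, read along an orbit. Write $|\xi|_x^2=\xi^HP(x)^{-1}\xi$.

\begin{proposition}\label{contr}
Let $P$ be as in Theorem \ref{ric} a), and let $L=-APC^T(CPC^T+I)^{-1}$. Then there is an $r<1$ such that
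\[
|(A+(1-\sigma)LC)(x)\,\xi|_{f(x)}\le r|\xi|_x
\]
for all $x\in\X$, $\xi\in\mathbf C^n$ and $|\sigma|\le\rho$.
\end{proposition}

\begin{proof}
With $A_\sigma=A+(1-\sigma)LC$, direct expansion gives
\[
A_\sigma PA_\sigma^H=APA^T-(1-|\sigma|^2)L(CPC^T+I)L^T-|1-\sigma|^2LL^T\le\mathcal R_x(P).
\]
The last matrix equals $P(f(x))-I$, which is at most $r^2P(f(x))$ for a uniform $r<1$.
\end{proof}

\section{Networks with Nonlinear Agents}

Return now to the agents \eqref{agent}. Call the output $c$ \emph{transversal} if
\[
\dim C(x)V(x)=\min\{\dim V(x),q\}\quad\mu\text{-almost everywhere}
\]
for every ergodic $\mu$ on $\X$ and every invariant subbundle $V$ over $\mu$. Although there may be uncountably many ergodic measures, almost every output is transversal under the following condition. The proof is a dimension count in the manner of \cite{SYC}.

\begin{assumption}\label{a2}
The map $f$ has at most countably many periodic points in $\X$. At each of them, with least period $p$, the matrix $A^p(x)$ is cyclic.
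\end{assumption}

This holds, for instance, if all periodic orbits are hyperbolic with distinct multipliers. It will not be needed in Theorems \ref{main} and \ref{glob}.

\begin{lemma}\label{generic}
Under Assumption \ref{a2}, let $c_0:\R^n\to\R^q$ be any $C^2$ map. Then $c=c_0+\theta$ is transversal for Lebesgue-almost every $\theta$ in the space $\Theta$ of polynomial maps $\R^n\to\R^q$ of degree at most $2n^2+1$.
\end{lemma}

\begin{proof}
Let $m=n^2+1$. Fix $k\ge1$ and times $0\le t_1<\dots<t_m$. Let $O$ be the open set of $(x,V)\in\U\times\Gr_k$ for which the points $f^{t_j}(x)$ are distinct. Its dimension is $n+k(n-k)<m$. In local frames for $V$, consider the $C^1$ map
\[
(x,V,\theta)\mapsto\big(Dc(f^{t_j}(x))A^{t_j}(x)|_V\big)_{j=1}^m\in(\R^{q\times k})^m.
\]
It is a submersion, because polynomials of degree $2m-1$ can have arbitrary derivatives at $m$ distinct points. The rank-deficient matrices form finitely many submanifolds of positive codimension. Hence the subset of $O\times\Theta$ on which all $m$ matrices are deficient is a countable union of $C^1$ manifolds of dimension less than $\dim\Theta$. Its projection to $\Theta$ is null.

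Discard these null sets for all choices of $k$ and of the times. For the remaining $\theta$, the forward orbit of any $(x,V)$ with $x\in\X$ nonperiodic is deficient fewer than $m$ times. By Poincar\'e recurrence, the required rank condition holds over every ergodic measure that is not carried by a periodic orbit.

Over a periodic orbit, $V(x)$ is an invariant subspace of $A^p(x)$, and a cyclic matrix has finitely many of these. Thus only countably many pairs $(x,V)$ remain. Each is deficient only for $\theta$ in a proper algebraic subset of $\Theta$.
\end{proof}

\noindent\textbf{Algorithm 1.} Let $c$ be transversal. Suppose that $\rho e^{\kappa_q}<1$ (the uniform case) or that $\rho e^{\kappa_q(\mu)}<1$ for a given ergodic $\mu$ (the typical case).
\begin{itemize}
\item[1)] Take a polynomial $K$ as in Assumption \ref{a1}.
\item[2)] In the uniform case, let $\psi=-\varepsilon$, where $0<n\varepsilon<\log(1/\rho)-\kappa_q$. In the typical case, let
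\begin{equation}\label{psi}
\psi(x)=\varepsilon+\max_{1\le k\le n}\frac1k\Big(\frac1T\log\|\wedge^kA^T(x)\|+\min\{k,q\}\log\rho\Big),
\end{equation}
where $A^T(x)=Df^T(x)$, and $\varepsilon>0$ and $T$ are chosen so that $\int\psi\,d\mu<0$.
\item[3)] Solve \eqref{mare} with $e^{-\psi}A$ in place of $A$.
\item[4)] Let $L$ be a polynomial matrix sufficiently close on $\X$ to $-APC^T(CPC^T+I)^{-1}$.
\end{itemize}

\begin{proposition}\label{alg}
All steps of Algorithm 1 can be carried out, and the resulting gain satisfies
\begin{equation}\label{bound}
|(A+(1-\sigma)LC)(x)\,\xi|_{f(x)}\le e^{\psi(x)}|\xi|_x,\qquad x\in\X,\quad|\sigma|\le\rho.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{king} and bounded convergence, as $T\to\infty$ the $\mu$-integral of \eqref{psi} tends to
\[
\varepsilon+\max_k\frac{s_k(\mu)+\min\{k,q\}\log\rho}{k}.
\]
This is negative for small $\varepsilon$, so step 2) is possible. In both cases, every ergodic $\mu'$ and every $k\ge1$ satisfy
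\[
s_k(\mu')+\min\{k,q\}\log\rho-k\int\psi\,d\mu'<0.
\]
In the uniform case this follows from \eqref{kappa}, and in the typical case from the infimum in \eqref{king}. A $k$-dimensional invariant subbundle over $\mu'$ has $\int\log J(A,V)\,d\mu'\le s_k(\mu')$, by Birkhoff's theorem. Since $c$ is transversal, the pair $(e^{-\psi}A,C)$ satisfies Theorem \ref{ric} c), and step 3) is possible. Proposition \ref{contr} gives \eqref{bound} for the exact gain, with an extra factor $r<1$. This margin absorbs the polynomial approximation.
\end{proof}

The separation principle of \cite{LDC} persists for \eqref{obs}: the variables $e_i$ obey exactly the autonomous \emph{reference network}
\begin{equation}\label{ref}
e_i^+=f(e_i)+L(e_i)\sum_jd_{ij}\big(c(e_i)-c(e_j)\big).
\end{equation}
Negative weights are allowed in the next lemma, for later use.

\begin{lemma}\label{net}
Let $K$ and $L$ come from Algorithm 1. Let $\D$ be any real matrix with $\D\mathbf1=\mathbf1$ whose remaining eigenvalues have modulus at most $\rho$. Let an agent \eqref{agent} track node $i$ of \eqref{ref} through $u_i=K(e_i)v_i$, where $v_i=x_i-e_i$ and $v_i(0)=0$.

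In the uniform case, there are $b$ and $r<1$ such that, if all $e_j(0)$ are close enough to one point of $\X$, then all $e_j(t)$ stay in $\U$ and
\[
\Delta(e(t))+|v_i(t)|\le br^t\Delta(e(0)).
\]
In the typical case, the linearizations of $e_j-e_1$ and $v_i$ decay exponentially along $\mu$-almost every synchronous orbit.
\end{lemma}

\begin{proof}
Let $\xi=(e_2-e_1,\dots,e_N-e_1)$, and let $\bar\D$ be the matrix induced by $\D$ on these differences. On bounded sets,
\begin{align*}
e_1^+&=f(e_1)+O(|\xi|),\\
\xi^+&=\big(I\otimes A(e_1)+(I-\bar\D)\otimes L(e_1)C(e_1)\big)\xi+O(|\xi|^2),\\
v_i^+&=(A+BK)(e_i)v_i+O(|v_i|^2+|\xi|).
\end{align*}
Choose a complex basis in which $\bar\D$ is triangular, with off-diagonal part of norm at most $\varepsilon'$. Let $\|\xi\|_x^2$ be the sum of $|\cdot|_x^2$ over the components of $\xi$ in this basis. By \eqref{bound}, the linear part of the second equation has norm at most $e^{\psi(x)}+O(\varepsilon')$ from $\|\cdot\|_x$ to $\|\cdot\|_{f(x)}$, for $x\in\X$.

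In the typical case, take $\varepsilon'$ small and apply Birkhoff's theorem. The linearized $\xi$ decays exponentially, and it drives the uniformly exponentially stable linearized equation for $v_i$.

In the uniform case, the norm is less than $1$ for small $\varepsilon'$. Extend $P$ continuously to a neighborhood of $\X$. By continuity, $\|\xi^+\|_{e_1^+}\le r\|\xi\|_{e_1}$ with $r<1$ whenever $\xi$ is small and $e_1$ lies in a small neighborhood $\U'$ of $\X$. One can take $\U'=f^j(\U)$ with $j$ large, so that $f(\overline{\U'})\subset\U'$. Then $e_1^+\in\U'$ for small $\xi$, and the contraction persists by induction. If $\U'$ and $\xi$ are small enough, any $T_0$ consecutive values of $e_i$ are close to an orbit segment in $\X$. Hence
\[
|v_i(t+T_0)|\le\tfrac34|v_i(t)|+b|\xi(t)|
\]
while $v_i$ is small. This keeps $v_i$ small and gives the estimate, after increasing $b$ and $r$.
\end{proof}

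\begin{theorem}\label{given}
Let $c$ be transversal, which under Assumption \ref{a2} holds for almost every output in the sense of Lemma \ref{generic}. If $\delta e^{\kappa_q}<1$, then protocol \eqref{obs}, with the polynomial gains of Algorithm 1 for $\rho=\delta$, achieves uniform consensus with respect to $\Gamma_{\le\delta}$. If $\delta e^{\kappa_q(\mu)}<1$, the corresponding gains achieve $\mu$-consensus. When $B=I$, the same is true of the static coupling $u_i=L(x_i)\zeta_i$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{net}, noting that $x_i=e_i+v_i$. Under the static coupling, the $x_i$ themselves satisfy \eqref{ref}.
\end{proof}

When the exchanged signal may be designed, no condition on the periodic orbits or on the output is required. This gives the main result.

\begin{theorem}\label{main}
Let the agents satisfy Assumption \ref{a1}, and let $(\Gamma,\rho)$ be $(\Gamma_{\le\delta},\delta)$ or $(\Gamma^s_{\le\delta},\gamma)$.
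\begin{itemize}
\item[a)] Some $q$-channel protocol achieves uniform consensus with respect to $\Gamma$ if and only if $\rho e^{\kappa_q}<1$.
\item[b)] For every ergodic $\mu$ on $\X$, some $q$-channel protocol achieves $\mu$-consensus with respect to $\Gamma$ if and only if $\rho e^{\kappa_q(\mu)}<1$.
\end{itemize}
In both cases the protocol can be taken time-invariant.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{nec}. For sufficiency, suppose first that a transversal output $c$ exists. The directed case is then Theorem \ref{given}.

In the undirected case, run Algorithm 1 with $\rho=\gamma$. As in second-order iterative methods \cite{GV}, form
\[
\hat\D=\begin{bmatrix}(1+\gamma^2)\D&-\gamma^2I\\ I&0\end{bmatrix}.
\]
Its row sums are $1$. Each eigenvalue $\sigma$ of $\D$ contributes the two roots of $z^2-(1+\gamma^2)\sigma z+\gamma^2$. These are $1$ and $\gamma^2$ for $\sigma=1$, and they have modulus $\gamma$ for $\sigma\in[-\delta,\delta]$. Thus Lemma \ref{net} applies to $\hat\D$.

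Agent $i$ simulates nodes $i$ and $N+i$ of the reference network for $\hat\D$, and tracks the first. Their states $e_i$ and $e_i'$ both start at $x_i(0)$, so the protocol state $(x_i-e_i,x_i-e_i')$ starts at zero. The coupling sums of the two nodes are
\[
(1+\gamma^2)\eta_i-\gamma^2\big(c(e_i)-c(e_i')\big)\qquad\text{and}\qquad c(e_i')-c(e_i),
\]
where $\eta_i=\sum_jd_{ij}(c(e_i)-c(e_j))$. If $\eta_i\equiv0$, then $e_i\equiv e_i'\equiv x_i$ and $u_i\equiv0$. So this is a time-invariant $q$-channel protocol with the required property.

For a general agent, give each protocol an internal oscillator $\vartheta_i^+=g(\vartheta_i)+u_i'$ in $\mathbf C=\R^2$, with $\vartheta_i(0)=1$. Here $g$ is the time-one map of
\[
\dot\vartheta=\Big(\mathrm i+\frac{1-|\vartheta|^2}{1+|\vartheta|^2}\Big)\vartheta .
\]
The unit circle $S^1$ is an attractor of $g$, on which $g$ is an irrational rotation with exponents $0$ and $-1$. The augmented agent $f\times g$ satisfies Assumption \ref{a1} with attractor $\X\times S^1$. It has no periodic points there, so it has a transversal output by Lemma \ref{generic}. It also has no additional positive exponents, so $\kappa_q$ is unchanged. The preceding constructions, applied to the augmented agent, prove a).

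For b), note that $g$ commutes with rotations. The function \eqref{psi} of the augmented agent therefore depends on $x$ alone, and its $\mu$-integral is negative for large $T$ and small $\varepsilon$. Birkhoff's theorem in the proof of Lemma \ref{net} then applies at $(x,1)$ for $\mu$-almost every $x$.
\end{proof}

\begin{remark}
If $\mu$ is an SRB measure, then $\kappa_1(\mu)=h(\mu)$ is its Kolmogorov--Sinai entropy \cite{LS}. So one scalar channel permits $\mu$-consensus with respect to $\Gamma_{\le\delta}$ exactly when this entropy is less than $\log(1/\delta)$. Additional channels help until $q\chi_1(\mu)\ge h(\mu)$, after which they are as good as the full state. For undirected topologies and $\kappa_q>0$, the condition in a) can be written as
\[
\frac{1+\delta}{1-\delta}<\coth^2\frac{\kappa_q}{2},
\]
where the left side bounds the ratio of the nonzero eigenvalues of $I-\D$.
\end{remark}

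\begin{remark}
Suppose that $e^{-\kappa_q}\le\rho<e^{-\kappa_q(\mu)}$. Then the test of \cite{PC} can be passed on all of $\Gamma$. Nevertheless, every $q$-channel protocol leaves some topology in $\Gamma$ and some orbit in $\X$ with $\Lambda\ge0$. Such exceptional orbits are the mechanism of bubbling \cite{ABS}, and in this range no redesign of the coupling removes them.
\end{remark}

\begin{remark}
Unlike in \cite{LDC}, the gains depend on the agent's own state. This cannot be avoided in general. Suppose that $\X$ contains a two-branch horseshoe on which $A(x)$ is a constant matrix $A_0$ with spectral radius greater than $1$, and $C(x)=\pm C_0$ according to the branch. If a protocol sees the agents only through $\zeta_i$, its linearization at consensus does not depend on the orbit. Then $\Phi_t$ is affine in each of the $t$ signs, and its average over the signs is $A_0^t$. Uniform consensus thus fails on every topology.
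\end{remark}

\begin{example}
The circle map $b(z)=z(5z-3)/(5-3z)$ is expanding, and it preserves and mixes Lebesgue measure. The maximum of $|b'|$ is $5$, attained at the fixed point $z=1$. By Jensen's formula, the mean of $\log|b'|$ is $\log(9/5)$. For small $\varepsilon>0$, the map $(z,w)\mapsto(b(z),z/2+\varepsilon w)$ embeds the solid torus into its interior.

Let a fully actuated agent in $\R^6$ consist of two such maps, extended smoothly. Let $\mu$ be the invariant measure lying over Lebesgue measure on the two circles. By Theorem \ref{main}, the exact conditions with respect to $\Gamma_{\le\delta}$ are
\[
\begin{array}{c|cc}
&\text{uniform consensus}&\mu\text{-consensus}\\\hline
q=1&\delta<1/25&\delta<25/81\\
q\ge2&\delta<1/5&\delta<5/9
\end{array}
\]
\end{example}

\section{Application to Global Consensus}

In this section, suppose that $B=I$ and that $\X$ is a global attractor, that is, $\operatorname{dist}(f^t(x),\X)\to0$ uniformly on bounded sets. The reference network is interrupted by phases of plain averaging. These grow long enough to bring any initial states together, but occupy a vanishing fraction of the time.

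Let $\pi:\R^n\to\R^n$ be smooth, bounded and Lipschitz, with $\pi(x)=x$ on $\U$. Let $Q$ be a closed cube containing its range.

\medskip
\noindent\textbf{Algorithm 2.} Suppose that $\rho e^{\kappa_q}<1$. For $j=1,2,\dots$, stage $j$ lasts $nj+j^2$ steps and proceeds as follows.
\begin{itemize}
\item[1)] Set $e_i=\pi(x_i)$.
\item[2)] For $nj$ steps, use one channel to average each of the $n$ coordinates of the $e_i$ $j$ times with the weights $\D$.
\item[3)] Replace $e_i$ by $f^{\lfloor\sqrt j\rfloor}(e_i)$. This is a local computation and takes no time step.
\item[4)] For $j^2$ steps, run the reference network from the proof of Theorem \ref{main} a). Start the oscillators at $1$ and, in the undirected case, the second copy equal to the first.
\end{itemize}
At each step, choose $u_i$ so that the new state is $x_i=f^l(e_i)$. The lag $l$ is the number of elapsed steps during 2), and is $nj-\lfloor\sqrt j\rfloor$ during 4).

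\begin{theorem}\label{glob}
Let Assumption \ref{a1} hold, let $B=I$, and let $\X$ be a global attractor. Some $q$-channel protocol achieves global consensus with respect to $\Gamma$ if and only if $\rho e^{\kappa_q}<1$. In that case the time-varying protocol of Algorithm 2 does so, with exponential convergence from every initial state.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{nec}. Algorithm 2 consists of $C^1$ maps. If $\eta_i\equiv0$ and $x_i(0)\in\U$, then 1) and 2) change nothing, and the lag is such that $x_i^+=f(x_i)$. Hence it is a $q$-channel protocol.

Fix $\D\in\Gamma$ and $\delta<\delta_1<1$. Below, $b$ denotes constants independent of $j$ and of the states. The forward orbit of $Q$ is bounded, so there is an $M\ge1$ such that $f^l$ is $M^l$-Lipschitz on $Q$ for all $l$. Let $x^{(j)}$ be the state at the start of stage $j$, and put $\Delta_j=\min\{1,\Delta(x^{(j)})\}$.

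During 2), the $e_i$ stay in $Q$ and $\Delta(e)\le b\Delta_j$. At its end, $\Delta(e)\le b\delta_1^j\Delta_j$. After 3),
\[
\Delta(e)\le bM^{\sqrt j}\delta_1^j\Delta_j,
\]
and the distance from $e_i$ to $\X$ tends to zero as $j\to\infty$, uniformly in $x^{(j)}$. Thus there is a $j_0$, independent of the initial state, such that Lemma \ref{net} applies in 4) for all $j\ge j_0$. The lag is at most $nj$. Therefore $\Delta(x(t))\le bM^{nj}\Delta_j$ after every step of such a stage, and
\[
\Delta(x^{(j+1)})\le bM^{nj}r^{j^2}\Delta_j .
\]
Stage $j$ ends at time $j^3/3+O(j^2)$. It follows that, for any $r_1\in(r,1)$, one has $\Delta(x(t))\le br_1^t\Delta_{j_0}$ after the start of stage $j_0$. The finitely many earlier steps are $C^1$ and map equal initial states to equal states. On bounded sets they therefore increase $\Delta$ by at most a constant factor. This proves both uniform and global consensus.
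\end{proof}

\begin{example}
Let $f$ be the time-$\tau$ map of the Lorenz system with parameters $10$, $28$, $8/3$, let $\X$ be its global attractor, and let $B=I$. The restoration entropy of this flow is $\lambda=(\sqrt{1201}-11)/2\approx11.83$ in natural units (see \cite{KHG} and the references there), so that $\max_\mu h(\mu)=\lambda\tau$. Since $\lambda$ is also the unstable eigenvalue at the origin, $\kappa_q=\lambda\tau$ for every $q$.

By Theorem \ref{glob}, global consensus with respect to $\Gamma$ is achievable exactly when $\tau<\lambda^{-1}\log(1/\rho)$. One scalar per step suffices, and exchanging the whole state does not improve the bound. For $\delta=1/2$, the critical sampling period is about $0.0586$ on directed topologies and about $0.111$ on undirected ones.
\end{example}

\section{Conclusions}

This paper has determined the largest disk, and the largest symmetric interval, of topology eigenvalues on which a smooth $q$-channel protocol can synchronize nonlinear agents that are invertible and stabilizable along a compact attractor. The thresholds depend only on $q$ and on the Lyapunov exponents of one agent. They are attained through a state-dependent MARE, whose solvability has been characterized by invariant subbundles. For fully actuated agents with a global attractor, global consensus has the same threshold as uniform local consensus. Noninvertible agents, and protocols that are nonsmooth or differ between agents, are not covered and remain to be studied.

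\end{document}
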